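# A Sharp Bound on the Error That the Cyclic Split Common Fixed Point Algorithm Can Retain from All Starting Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic algorithm of Tang, Peng and Liu for the split common fixed point problem converges weakly and never increases the distance to the solution set. We ask what fraction of this distance can survive forever, simultaneously for all starting points. For strictly pseudocontractive mappings with constants $\beta,\mu$ and for constant admissible parameters $\alpha,\gamma$, we prove that the supremum of this fraction over all problems is exactly
$$\max\Big\{0,\ \frac{2\alpha}{1-\beta}-1,\ \frac{2\gamma\|A\|^2}{1-\mu}-1\Big\},$$
whatever the number of mappings. In particular, it is $\max\{0,2\alpha-1\}$ for the Krasnosel'skiĭ–Mann iteration of a nonexpansive mapping and $\max\{0,\gamma\|A\|^2-1\}$ for the CQ algorithm. For continuous demicontractive mappings that satisfy the demiclosedness condition, the supremum is $1$ for all admissible parameters, even if the mappings are directed and $(1+\varepsilon)$-Lipschitz.

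**Keywords:** split common fixed point problem, demicontractive mapping, strict pseudocontraction, over-relaxation, lower bound.

**AMS Subject Classification:** 47J25; 47H09; 65K10.

## 1 Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a nonzero bounded linear operator, and $\lambda=\|A\|^2$. Given nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [6] reads
$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1.1}$$
Byrne's CQ algorithm [5] treats it by the iteration
$$x_{n+1}=P_C\big(x_n+\gamma A^*(P_Q-I)Ax_n\big),\qquad 0<\gamma<2/\lambda. \tag{1.2}$$

Censor and Segal [7] replaced the two sets by the fixed point sets of mappings $U_1,\dots,U_p$ on $H_1$ and $T_1,\dots,T_r$ on $H_2$. The resulting split common fixed point problem (SCFP) is to find a point of
$$\Omega=\Big\{x\in\bigcap_{i=1}^p\operatorname{Fix}(U_i):\ Ax\in\bigcap_{j=1}^r\operatorname{Fix}(T_j)\Big\}. \tag{1.3}$$
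Moudafi [13] solved the case $p=r=1$ for demicontractive mappings. Tang, Peng and Liu [15] extended his method to all $p$ and $r$ as follows.

**Algorithm 1.** [15] Choose $x_0\in H_1$. For $n\ge0$, put $i(n)=(n\bmod p)+1$, $j(n)=(n\bmod r)+1$ and
$$u_n=x_n+\gamma A^*(T_{j(n)}-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nU_{i(n)}u_n .$$

When the $U_i$ are $\beta$-demicontractive and the $T_j$ are $\mu$-demicontractive (see Definition 1), we call the parameters *admissible* if
$$0<\gamma<\frac{1-\mu}{\lambda},\qquad 0<\inf_n\alpha_n\le\bar\alpha:=\sup_n\alpha_n<1-\beta. \tag{1.4}$$

**Theorem 1.** [15] *Let the $U_i$ be $\beta$-demicontractive and the $T_j$ be $\mu$-demicontractive. Suppose that they are continuous, that all $I-U_i$ and $I-T_j$ are demiclosed at $0$, and that $\Omega\neq\emptyset$. For admissible parameters, $\|x_n-q\|$ is nonincreasing for each $q\in\Omega$, and $\{x_n\}$ converges weakly to a point of $\Omega$.*

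Wang and Cui [16] showed that continuity is not needed. Weak convergence, however, cannot be replaced by norm convergence. Counterexamples were given by Genel and Lindenstrauss [8] for firmly nonexpansive mappings, by Baillon [1] for gradient flows, by Güler [9] for the proximal point algorithm, and by Hundal [10] for alternating projections; see also [12]. Bauschke and Tung [4] recently found a simpler family of Hundal-type cones, with explicit lower bounds on the limiting norm of the orbits that start on the generating rays.

These results concern selected starting points. They leave open whether other starting points of the same problem must do better. Assume that $\emptyset\ne\Omega\ne H_1$, write $d(x)=\operatorname{dist}(x,\Omega)$, and define the *retention constant*
$$\sigma=\inf_{x_0\notin\Omega}\ \lim_{n\to\infty}\frac{d(x_n)}{d(x_0)}\in[0,1]. \tag{1.5}$$
Thus $\sigma$ is the largest number for which the lower bound $d(x_n)\ge\sigma\,d(x_0)$ holds for all $x_0$ and all $n$. If $\sigma>1/2$, for example, the algorithm never halves the error, wherever it starts and however long it runs.

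We determine how large $\sigma$ can be. Put
$$\kappa=\max\Big\{0,\ \frac{2\bar\alpha}{1-\beta}-1,\ \frac{2\gamma\lambda}{1-\mu}-1\Big\}\in[0,1). \tag{1.6}$$
If the mappings are strictly pseudocontractive and $\alpha_{n+1}-\alpha_n\to0$, then $\sigma\le\kappa$ (Theorem 2). For constant $\alpha_n$, an explicit cone shows that this bound is the best possible for every $p$ and $r$ (Theorem 3 and Corollary 1). In that setting, a positive lower bound valid for all starting points can therefore occur exactly when one of the two parameters exceeds the midpoint of its admissible interval.

For the full class of Theorem 1 there is no such threshold. The constant $\sigma$ can be arbitrarily close to $1$ for all admissible parameters (Theorem 4).

*Remark 1.* The constants $\beta,\mu$ lie in $(0,1)$ in [15], whereas we allow $\beta,\mu\in[-1,1)$. Theorem 1 is unaffected. Indeed, multiplying $I-U_i$ by $c>0$ and dividing $\alpha_n$ and $1-\beta$ by $c$ leaves the iterates unchanged, and the same applies to $T_j,\gamma,\mu$. With this convention, (1.2) is the case $p=r=1$, $U_1=P_C$, $T_1=P_Q$, $\beta=\mu=-1$, $\alpha_n=1$.

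## 2 Preliminaries

This section fixes the terminology and records three routine facts. Our notation is as follows.

(i) $\Phi_n:H_1\to H_1$ is the mapping $x_0\mapsto x_n$ of Algorithm 1.

(ii) $P_Q$ is the metric projection onto $Q$, and $\rightharpoonup$ denotes weak convergence.

(iii) The coordinates of $x\in\ell^2$ are $x(1),x(2),\dots$. We write $x\ge0$ if all of them are nonnegative, and $x=x^+-x^-$ for the decomposition into positive and negative parts.

**Definition 1.** Let $H$ be a real Hilbert space and $k\in[-1,1)$. A mapping $U:H\to H$ is *$k$-strictly pseudocontractive* if
$$\|Ux-Uy\|^2\le\|x-y\|^2+k\|(I-U)x-(I-U)y\|^2 \tag{2.1}$$
for all $x,y\in H$. It is *$k$-demicontractive* if $\operatorname{Fix}(U)\neq\emptyset$ and (2.1) holds for all $x\in H$ and $y\in\operatorname{Fix}(U)$. It is *directed* if it is $(-1)$-demicontractive, that is, if $\operatorname{Fix}(U)\neq\emptyset$ and
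$$\langle x-Ux,x-q\rangle\ge\|x-Ux\|^2,\qquad x\in H,\ q\in\operatorname{Fix}(U).$$

**Definition 2.** A mapping $N:H\to H$ is *firmly nonexpansive* if $\langle Nx-Ny,x-y\rangle\ge\|Nx-Ny\|^2$ for all $x,y$. It is *demiclosed at $0$* if $y_n\rightharpoonup y$ and $Ny_n\to0$ imply $Ny=0$.

*Remark 2.* Expanding (2.1) shows that $U$ is $k$-strictly pseudocontractive if and only if $\frac{1-k}{2}(I-U)$ is firmly nonexpansive. Firmly nonexpansive mappings are nonexpansive and demiclosed at $0$, and $I-P_Q$ is firmly nonexpansive [3, Chapter 4]. Hence strict pseudocontractions satisfy the hypotheses of Theorem 1 whenever $\Omega\neq\emptyset$. The set $\Omega$ is closed and convex, and the Fejér monotone sequence $\{x_n\}$ converges in norm to a point of $\Omega$ exactly when $d(x_n)\to0$ [2].

**Lemma 1.** *Let $N$ be firmly nonexpansive and vanish on $\Omega$, and let $G=I-\rho N$ with $0<\rho<2$. Then $G$ is nonexpansive and*
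$$\rho(2-\rho)\|Nx\|^2\le d(x)^2-d(Gx)^2,\qquad x\in H_1. \tag{2.2}$$

*Proof.* Expanding the square gives
$$\|Gx-Gy\|^2\le\|x-y\|^2-\rho(2-\rho)\|Nx-Ny\|^2 .$$
For (2.2), take $y=P_\Omega x$ and use $d(Gx)\le\|Gx-y\|$. ∎

**Lemma 2.** *Let the $U_i$ be $\beta$-strictly pseudocontractive, let the $T_j$ be $\mu$-strictly pseudocontractive, and let $\Omega\ne\emptyset$. Then*
$$N_i=\frac{1-\beta}{2}(I-U_i),\qquad M_j=\frac{1-\mu}{2\lambda}A^*(I-T_j)A$$
*are firmly nonexpansive, and $\Omega$ is the set of their common zeros.*

*Proof.* The mappings $N_i$ and $F=\frac{1-\mu}{2}(I-T_j)$ are firmly nonexpansive by Remark 2. Therefore
$$\langle M_jx-M_jy,x-y\rangle\ge\lambda^{-1}\|FAx-FAy\|^2\ge\|M_jx-M_jy\|^2 .$$
All $N_i$ and $M_j$ vanish on $\Omega$. Conversely, $N_ix=0$ means $x\in\operatorname{Fix}(U_i)$. If $M_jx=0$, the first inequality with $y\in\Omega$ gives $FAx=0$, that is, $Ax\in\operatorname{Fix}(T_j)$. ∎

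In this notation, an iteration of Algorithm 1 consists of two *half-steps*:
$$u_n=\Big(I-\frac{2\gamma\lambda}{1-\mu}M_{j(n)}\Big)x_n,\qquad x_{n+1}=\Big(I-\frac{2\alpha_n}{1-\beta}N_{i(n)}\Big)u_n . \tag{2.3}$$
For admissible parameters, each half-step has the form considered in Lemma 1, with $0<\rho\le1+\kappa$.

**Lemma 3.** *In the setting of Lemma 2, let the parameters be admissible and let $\alpha_{n+1}-\alpha_n\to0$. There are a nonexpansive mapping $S$ with $\operatorname{Fix}(S)=\Omega$ and integers $n_l\to\infty$ such that, for every $c>0$,*
$$\lim_{l\to\infty}\ \sup_{d(x)\le c}\|(I-S)\Phi_{n_l}x\|=0 .$$

*Proof.* Let $m=pr$. Choose multiples $n_l\to\infty$ of $m$ such that $\alpha_{n_l}$ converges to some $\alpha\in(0,1-\beta)$. Let $S=G_{2m}\cdots G_1$ be the product of the first $2m$ half-steps, with every $\alpha_n$ replaced by $\alpha$. Then $S$ is nonexpansive and fixes every point of $\Omega$.

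Let $\rho_k$ be the parameter of $G_k$, and put $\Gamma=\sum_k\rho_k/(2-\rho_k)$. For $y_0=x$ and $y_k=G_ky_{k-1}$, inequality (2.2) and the Cauchy–Schwarz inequality give
$$\|x-Sx\|^2\le\Big(\sum_{k=1}^{2m}\|y_k-y_{k-1}\|\Big)^2\le\Gamma\big(d(x)^2-d(Sx)^2\big). \tag{2.4}$$
If $Sx=x$, then all $y_k$ equal $x$, so all $N_i$ and $M_j$ vanish at $x$. Thus $\operatorname{Fix}(S)=\Omega$. The numbers $\|(I-S)S^Lx\|$ are nonincreasing in $L$, so summing (2.4) along the orbit yields
$$\|(I-S)S^Lx\|^2\le\frac{\Gamma\,d(x)^2}{L+1}. \tag{2.5}$$

Fix $L$, and run the algorithm from a point $x_0$ with $d(x_0)\le c$. Then $\|N_iu_n\|\le d(u_n)\le c$ for all $i$ and $n$. The half-steps are nonexpansive, so for $n_l\ge Lm$,
$$\|x_{n_l}-S^Lx_{n_l-Lm}\|\le\frac{2c}{1-\beta}\sum_{k=1}^{Lm}|\alpha_{n_l-k}-\alpha|=:\epsilon_l .$$
Here $\epsilon_l\to0$, because $\alpha_{n+1}-\alpha_n\to0$. By (2.5),
$$\|(I-S)x_{n_l}\|\le2\epsilon_l+c\sqrt{\Gamma/(L+1)} .$$
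Let $l\to\infty$ and then $L\to\infty$. ∎

## 3 Main Results

To find a good starting point, we run the algorithm backwards from a prescribed target. A half-step need not be surjective, so the target may have no preimage. The next lemma supplies a substitute. Its essential feature is that the errors add in squares, and each is bounded by a fixed multiple of the decrease of $d^2$.

**Lemma 4.** *Let $0<s<1$ and $K=s^2/(1-s^2)$.*

(i) *Let $N$ be firmly nonexpansive on $H_1$, and let $G=I-\rho N$ with $0<\rho<1+s$. For every $z\in H_1$ there is $z'\in H_1$ such that*
$$\|Gx-z\|^2\le\|x-z'\|^2+K\rho(2-\rho)\|Nx\|^2\qquad\text{for all }x\in H_1. \tag{3.1}$$

(ii) *Let $\Phi$ be a finite product of such mappings, in which every $N$ vanishes on $\Omega$. For every $z\in H_1$ there is $x\in H_1$ such that*
$$\|\Phi x-z\|^2\le K\big(d(x)^2-d(\Phi x)^2\big). \tag{3.2}$$

*Proof.* (i) Since $|\rho-s|<1$, Banach's fixed point theorem gives a point $u$ with $u=z+(\rho-s)Nu$. Put
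$$z'=z+\rho Nu=u+sNu .$$
Let $x\in H_1$ and $e=Nx-Nu$. Then $Gx-z=(x-z')-\rho e$. Firm nonexpansiveness and the identity $Nu=Nx-e$ give
$$\langle x-z',e\rangle=\langle x-u,e\rangle-s\langle Nu,e\rangle\ge(1+s)\|e\|^2-s\langle Nx,e\rangle .$$
Consequently,
$$\begin{aligned}
\|Gx-z\|^2-\|x-z'\|^2&=\rho^2\|e\|^2-2\rho\langle x-z',e\rangle\\
&\le\rho\big(2s\langle Nx,e\rangle-(2+2s-\rho)\|e\|^2\big)\\
&\le\frac{\rho s^2}{2+2s-\rho}\|Nx\|^2 .
\end{aligned}$$
Since $\rho<1+s$, we have $(2-\rho)(2+2s-\rho)>(1-s)(1+s)$. This proves (3.1).

(ii) Write $\Phi=G_m\cdots G_1$. Put $z_m=z$ and, for $k=m,\dots,1$, let $z_{k-1}$ be the point that (i) assigns to $G_k$ and $z_k$. Take $x=y_0=z_0$ and $y_k=G_ky_{k-1}$. By (3.1) and (2.2),
$$\|y_k-z_k\|^2\le\|y_{k-1}-z_{k-1}\|^2+K\big(d(y_{k-1})^2-d(y_k)^2\big).$$
Summing over $k$ gives (3.2). ∎

The constant in (3.2) does not depend on the number of factors. This leads to the upper bound.

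**Theorem 2.** *Let the $U_i$ be $\beta$-strictly pseudocontractive and the $T_j$ be $\mu$-strictly pseudocontractive, with $\emptyset\ne\Omega\ne H_1$. If the parameters are admissible and $\alpha_{n+1}-\alpha_n\to0$, then $\sigma\le\kappa$.*

*Proof.* Suppose that $\sigma>\kappa$. Choose $s\in(\kappa,\sigma)$, let $K=s^2/(1-s^2)$, and put
$$\theta=\sqrt{K(\sigma^{-2}-1)} .$$
Then $\theta<1$, because $s<\sigma\le1$. Let $S$ and $\{n_l\}$ be given by Lemma 3. Fix $q\in\Omega$ and $w\notin\Omega$, and put $v=w-Sw\ne0$.

Let $t>0$ and $z=q+tv$. Every half-step in (2.3) has $\rho\le1+\kappa<1+s$. By Lemma 4(ii), there are points $\xi_l$ whose images $y_l=\Phi_{n_l}\xi_l$ satisfy
$$\|y_l-z\|^2\le K\big(d(\xi_l)^2-d(y_l)^2\big).$$
The definition of $\sigma$ gives $d(\xi_l)\le d(y_l)/\sigma$, and this is trivially true if $\xi_l\in\Omega$. Hence
$$\|y_l-z\|\le\theta\,d(y_l)\le\theta\|y_l-q\| . \tag{3.3}$$

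We draw two conclusions from (3.3). First, $\|y_l-q\|\le t\|v\|/(1-\theta)$. Thus $\{y_l\}$ and $\{d(\xi_l)\}$ are bounded, and Lemma 3 gives
$$y_l-Sy_l\to0 . \tag{3.4}$$
Second, $\|y_l-q-tv\|\le\|y_l-q\|$, which means that
$$\langle y_l-q,v\rangle\ge\frac t2\|v\|^2 . \tag{3.5}$$

Since $S$ is nonexpansive, $I-S$ is monotone, and so
$$\langle v-(y_l-Sy_l),\,w-y_l\rangle\ge0 .$$
Together with (3.4), this yields $\limsup_l\langle y_l-q,v\rangle\le\langle w-q,v\rangle$. By (3.5),
$$\frac t2\|v\|^2\le\langle w-q,v\rangle .$$
The vectors $q$, $w$ and $v\neq0$ do not depend on $t$, so this is false for large $t$. ∎

We now construct the matching example. As in [10], it consists of a cone that meets a hyperplane only at the origin. As in [1], each coordinate is coupled to the next. The couplings are chosen to have an exact scaling symmetry. By the familiar Noether-type argument, the symmetry gives an almost conserved quantity, which controls all orbits at once.

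Fix $\eta\in(0,1/2]$. For $k\ge1$, put $b_k=1-\eta/k$ and $\tau_k=b_k/b_{k+1}\in(0,1)$. Define
$$Q=\Big\{(y,t)\in\ell^2\times\mathbb R:\ y\ge0,\ t\ge0,\ \ \eta2^{-k-2}\,y(k)\le y(k+1)^{\tau_k}\,t^{1-\tau_k}\ \text{ for all }k\ge1\Big\}. \tag{3.6}$$
Weighted geometric means are continuous, concave and positively homogeneous, so $Q$ is a closed convex cone. For $x\in\ell^2$, let
$$Ex=(x,0),\qquad N=E^*(I-P_Q)E,\qquad \varphi(x)=\operatorname{dist}(Ex,Q),\qquad (Bx)(k)=b_kx(k).$$
Setting $t=0$ in (3.6) shows that $Ex\in Q$ only for $x=0$. By Lemma 2, applied with $A=E$, $T_1=P_Q$, $U_1=I$ and $\mu=-1$, the mapping $N$ is firmly nonexpansive and vanishes only at $0$. It is also positively homogeneous. The function $\varphi$ is $1$-Lipschitz, and
$$(1-\eta)\|x\|^2\le\langle Bx,x\rangle\le\|x\|^2 .$$

**Lemma 5.** *The following statements hold.*

(i) *If $x\ge0$, then $\varphi(x)\le\eta\|x\|$.*

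(ii) *$\langle B(x-Nx),Nx\rangle=0$ for all $x\in\ell^2$.*

(iii) *The function $W(x)=\langle Bx,x\rangle-\varphi(x)^2$ satisfies $W(x-\rho Nx)\ge W(x)$ for all $x\in\ell^2$ and $\rho\in[0,2]$.*

*Proof.* (i) We may assume that $\|x\|=1$. Put $y(k)=x(k)+\eta2^{-k}$ and $t=\eta/2$. Then $y(k)\le2$, while $y(k+1)$ and $t$ are both at least $\eta2^{-k-1}$. Hence $(y,t)\in Q$, and $\varphi(x)^2\le\eta^2/3+\eta^2/4\le\eta^2$.

(ii) Let $(y,t)=P_QEx$, so that $Nx=x-y$. For $a\in\mathbb R$, replacing $y$ by $e^{aB}y$ multiplies both sides of the $k$th inequality in (3.6) by $e^{ab_k}$. Thus $(e^{aB}y,t)\in Q$, and the function $a\mapsto\|x-e^{aB}y\|^2$ has a minimum at $a=0$. Its derivative there is $-2\langle x-y,By\rangle$, which must vanish.

(iii) Keep $(y,t)$ as in (ii), and let $x'=x-\rho Nx=y+(1-\rho)Nx$. By (ii),
$$\langle Bx',x'\rangle=\langle By,y\rangle+(1-\rho)^2\langle BNx,Nx\rangle . \tag{3.7}$$
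Comparing with the case $\rho=0$, we obtain
$$\langle Bx',x'\rangle=\langle Bx,x\rangle-\rho(2-\rho)\langle BNx,Nx\rangle\ge\langle Bx,x\rangle-\rho(2-\rho)\|Nx\|^2 .$$
On the other hand, $\varphi(x)^2=\|Nx\|^2+t^2$, and therefore
$$\varphi(x')^2\le\|x'-y\|^2+t^2=\varphi(x)^2-\rho(2-\rho)\|Nx\|^2 .$$
Subtracting gives $W(x')\ge W(x)$. ∎

**Theorem 3.** *Let $\rho_0\in[1,2]$ and $\rho_n\in[0,2]$ for $n\ge1$. For every $x_0\in\ell^2$, the sequence $x_{n+1}=x_n+\rho_nE^*(P_Q-I)Ex_n$, with $Q$ given by (3.6), satisfies*
$$\|x_n\|^2\ge\big((\rho_0-1)^2-21\eta\big)\|x_0\|^2,\qquad n\ge0 .$$

*Proof.* The case $n=0$ is clear. By homogeneity we may assume that $\|x_0\|=1$. Lemma 5(iii) gives $\|x_n\|^2\ge W(x_n)\ge W(x_1)$ for $n\ge1$, so it suffices to estimate $W(x_1)$. By (3.7),
$$\langle Bx_1,x_1\rangle\ge(\rho_0-1)^2\langle Bx_0,x_0\rangle\ge(\rho_0-1)^2-\eta . \tag{3.8}$$

We next show that the first step takes $x_0$ close to the positive cone. Let $(y,t)=P_QEx_0$. Since $y\ge0$, Lemma 5(i) gives
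$$\|x_0^+-y\|^2+\|x_0^-\|^2\le\|x_0-y\|^2\le\varphi(x_0)^2\le\big(\|x_0^-\|+\eta\big)^2 .$$
Hence $\|x_0^+-y\|^2\le3\eta$. Moreover,
$$x_1=(1-\rho_0)x_0+\rho_0y=\big[x_0^++(\rho_0-1)x_0^-\big]+\rho_0(y-x_0^+).$$
The vector in brackets is nonnegative and has norm at most $1$. Using Lemma 5(i) again, we get
$$\varphi(x_1)^2\le\big(\eta+2\sqrt{3\eta}\big)^2\le(1+2\sqrt3)^2\eta\le20\eta .$$
With (3.8), this gives $W(x_1)\ge(\rho_0-1)^2-21\eta$. ∎

**Corollary 1.** *Fix $p,r\ge1$, $\beta,\mu\in[-1,1)$, $\lambda>0$, and admissible parameters $\gamma$ and $\alpha_n\equiv\alpha$. Consider all problems (1.3) in which $\|A\|^2=\lambda$, the $U_i$ are $\beta$-strictly pseudocontractive, the $T_j$ are $\mu$-strictly pseudocontractive, and $\emptyset\ne\Omega\ne H_1$. Over this class,*
$$\sup\sigma=\max\Big\{0,\ \frac{2\alpha}{1-\beta}-1,\ \frac{2\gamma\lambda}{1-\mu}-1\Big\}.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, take $H_1=\ell^2$, $H_2=\ell^2\times\mathbb R$ and $A=\sqrt\lambda\,E$, with one of the following choices:

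(a) $U_i=I-\frac{2}{1-\beta}N$ and $T_j=I$ for all $i,j$;

(b) $U_i=I$ and $T_j=I-\frac{2}{1-\mu}(I-P_Q)$ for all $i,j$.

By Remark 2, both problems belong to the class, and both have $\Omega=\{0\}$. Since $P_Q$ is positively homogeneous, Algorithm 1 becomes $x_{n+1}=x_n-\rho Nx_n$, with $\rho=2\alpha/(1-\beta)$ in (a) and $\rho=2\gamma\lambda/(1-\mu)$ in (b). If $\kappa=0$, there is nothing more to prove. Otherwise one of these two values equals $1+\kappa$, and Theorem 3 gives $\sigma^2\ge\kappa^2-21\eta$. Let $\eta\to0$. ∎

*Remark 3.* Take $p=r=1$, $\beta=0$ and $T_1=I$, so that $\gamma$ plays no role and may be chosen small. Theorem 2 and choice (a) show that $\sup\sigma=\max\{0,2\alpha-1\}$ for the Krasnosel'skiĭ–Mann iteration of a nonexpansive mapping of a Hilbert space. For $\mu=-1$, choice (b) is the split feasibility problem (1.1) with $C=\ell^2$. Hence $\sup\sigma=\max\{0,\gamma\lambda-1\}$ for the CQ algorithm (1.2).

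For unrelaxed cyclic projections, Theorem 2 gives $\sigma=0$. Every Hundal-type example therefore has starting points from which an arbitrarily small fraction of the error survives.

Theorem 2 uses (2.1) for all pairs of points. We finally show that it fails completely when (2.1) is assumed only for fixed points $y$, as in Theorem 1. The construction adapts the positive commutator method of Putnam [14] and Kato [11] to a nonlinear iteration.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is a directed mapping $U:\ell^2\to\ell^2$ with the following properties: $\operatorname{Fix}(U)=\{0\}$, the mapping $I-U$ is $\varepsilon$-Lipschitz and demiclosed at $0$, and every sequence $x_{n+1}=(1-\alpha_n)x_n+\alpha_nUx_n$ with $\alpha_n\in[0,2]$ satisfies*
$$\|x_n\|^2\ge(1-\varepsilon)\|x_0\|^2,\qquad n\ge0 .$$
*Consequently, for all $p,r,\beta,\mu,\lambda$ and all admissible parameters, $\sup\sigma=1$ over the problems with $\Omega\neq H_1$ that satisfy the hypotheses of Theorem 1.*

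*Proof.* Let $\{e_k\}_{k\ge1}$ be the standard basis of $\ell^2$. Define linear operators by
$$Re_k=\sqrt{1-2^{-k}}\,e_{k+1},\qquad De_k=2^{-k}e_k,\qquad X=R+R^*,\qquad Y=R-R^* .$$
Then $X$ is self-adjoint, $\|X\|\le2$, $\|Y\|\le2$, and
$$\langle Yx,x\rangle=0,\qquad\langle Xx,Yx\rangle=\|Rx\|^2-\|R^*x\|^2=\langle Dx,x\rangle . \tag{3.9}$$
Let $\eta=\varepsilon/40$. Put $V0=0$ and, for $x\ne0$,
$$h=h(x)=\eta\,\frac{\langle Dx,x\rangle}{\|x\|^2}\in(0,\eta/2],\qquad Vx=5h^2x-hYx .$$
We take $U=I-V$.

For $x\ne0$, (3.9) gives
$$0<\|Vx\|^2=25h^4\|x\|^2+h^2\|Yx\|^2\le5h^2\|x\|^2=\langle Vx,x\rangle . \tag{3.10}$$
Hence $\operatorname{Fix}(U)=\{0\}$ and $U$ is directed.

For every $x$ we have $5\eta^2\langle Dx,x\rangle^2=\langle Vx,x\rangle\|x\|^2$. If $y_n\rightharpoonup y$ and $Vy_n\to0$, it follows that $\langle Dy_n,y_n\rangle\to0$. Each coordinate of $y_n$ then tends to $0$, so $y=0$. Thus $V$ is demiclosed at $0$.

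For $x\neq0$ we have $\nabla h(x)=2(\eta D-hI)x/\|x\|^2$ and $\|\eta D-hI\|\le\eta/2$. Hence $\|\nabla h(x)\|\le\eta/\|x\|$, and
$$\|V'(x)\|\le10h\eta+5h^2+2\eta+2h\le4\eta .$$
By (3.10), $V$ is continuous at $0$. So $V$ is Lipschitz on $\ell^2$ with constant $4\eta\le\varepsilon$.

Now let $x\ne0$, $\alpha\in[0,2]$ and $x'=x-\alpha Vx$. By (3.10),
$$0\le\|x\|^2-\|x'\|^2\le10\alpha h^2\|x\|^2 . \tag{3.11}$$
By (3.9), (3.10) and $\eta\le1/40$,
$$\begin{aligned}
\langle Xx',x'\rangle-\langle Xx,x\rangle&=2\alpha h\langle Dx,x\rangle-10\alpha h^2\langle Xx,x\rangle+\alpha^2\langle XVx,Vx\rangle\\
&\ge\alpha h^2\|x\|^2\Big(\frac2\eta-20-20\Big)\ge\frac{\alpha h^2\|x\|^2}{\eta}.
\end{aligned}$$
Combining this with (3.11), we get
$$\|x\|^2-\|x'\|^2\le10\eta\big(\langle Xx',x'\rangle-\langle Xx,x\rangle\big),$$
which also holds for $x=0$. Summing along the orbit gives
$$\|x_0\|^2-\|x_n\|^2\le10\eta\big(\langle Xx_n,x_n\rangle-\langle Xx_0,x_0\rangle\big)\le40\eta\|x_0\|^2=\varepsilon\|x_0\|^2 .$$

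For the last assertion, take $A=\sqrt\lambda\,I$, $U_i=U$ and $T_j=I$ for all $i,j$. A directed mapping is $\beta$-demicontractive for every $\beta\ge-1$, and admissible parameters satisfy $\alpha_n<2$. Hence $\sigma^2\ge1-\varepsilon$. ∎

*Remark 4.* Under the hypotheses of [15], the estimate $d(x_n)\le d(x_0)$ cannot be improved by any fixed factor smaller than $1$, even in the limit and even with the best starting point. For strict pseudocontractions and constant parameters, the optimal factor in this sense is $\kappa$. We have not decided whether the condition $\alpha_{n+1}-\alpha_n\to0$ can be removed from Theorem 2, nor whether the supremum in Corollary 1 is attained when it is positive.
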